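# The residual-based Kolmogorov–Smirnov test for regression models with an intercept: Gumbel limit, noise sensitivity and bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression model can be tested by the supremum distance between the empirical distribution functions of parametric and of centered nonparametric residuals. If the model is linear and has an intercept, the usual root-$n$ limit of this distance is zero. We determine its actual behaviour for independent, identically distributed errors with a smooth, positive, rapidly decreasing density. The regression estimator is a local smoother with smooth weights and bandwidth $h$, where $n^{c}\le h^{-d}=O(\sqrt n)$ for some $c>0$. The distribution functions may be smoothed with a bandwidth $0\le b=O(n^{-1/4})$. We obtain a Gumbel limit in a subrange of bandwidths, with explicit constants if $b=0$, $nh^{3d}/\log^2n\to\infty$ and the density has a unique nondegenerate mode. Under the hypothesis the statistic is sensitive to noise: after a suitable vanishing perturbation of the responses it is asymptotically independent of the original sample. It misses alternatives that are polynomially larger than those found by an $L^2$ test with the same smoother. The classical residual bootstrap gives the nominal level if and only if $nh^db^2/\log n\to\infty$. For $b=0$ its level tends to zero.

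AMS Classification: 62G10, 62G09, 60G70

Keywords and Phrases: extreme values, goodness-of-fit, noise sensitivity, residual empirical process, resampling

## 1 Introduction

Consider responses

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with covariates in $[0,1]^d$ and independent centered errors with distribution function $F$ and density $f$. We identify $m$ with the vector $(m(X_i))_{i\le n}$. The hypothesis is $H_0:m\in\mathcal M$, where $\mathcal M$ is a linear space containing the constants. Standard examples are linear regression and the hypothesis of no effect.

Let $\hat\varepsilon^0_i$ be the least squares residuals under $H_0$, and let $\tilde\varepsilon_i$ be the centered residuals of a nonparametric fit. For a distribution function $L$ put $L_b=L(\cdot/b)$, and put $L_0(y)=I\{y\ge0\}$. We study

$$K_n=\sup_y|\overline F_n(y)-\overline F_n^0(y)|,\qquad \overline F_n(y)=\frac1n\sum_{i=1}^nL_b(y-\tilde\varepsilon_i),\quad \overline F^0_n(y)=\frac1n\sum_{i=1}^nL_b(y-\hat\varepsilon^0_i).\tag{1.2}$$

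Tests of this type go back to Van Keilegom, González-Manteiga and Sánchez Sellero (2008), who built on Akritas and Van Keilegom (2001). Hušková and Meintanis (2009) gave a version based on characteristic functions. Three resampling methods have been justified for residual processes at the scale $n^{-1/2}$. Koul and Lahiri (1994) and Neumeyer (2009) smooth the distribution from which the errors are drawn. Neumeyer (2006), the starting point of this paper, draws from the residuals themselves and smooths the statistic as in (1.2). Her section 5.3 proposes this method for goodness-of-fit testing. Neumeyer and Van Keilegom (2019) proved that at this scale no smoothing is needed.

These results do not determine the level of the test (1.2). Both sets of residuals have mean zero, and both distribution functions have the expansion $n^{-1}\sum_i(I\{\varepsilon_i\le y\}+f(y)\varepsilon_i)+o_p(n^{-1/2})$. Thus $\sqrt nK_n\to0$ in probability. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) obtain nondegenerate limits for other statistics, based on weighted residual processes. We know of no nondegenerate limit theorem for (1.2) itself.

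The reason for the behaviour of $K_n$ is easiest to see for $b=0$. The two residuals of an observation differ by an amount of order $\tau=(nh^d)^{-1/2}$. So the difference in (1.2) counts, with signs, the errors that happen to fall within about $\tau$ of $y$. Counts at well separated points are nearly independent, and the supremum picks out an extreme one. We prove four consequences.

1. The fluctuations of $K_n$ are those of an extreme value (section 2).
2. Sampling with replacement adds a second such noise process. We find the exact amount of smoothing that makes it harmless. Without smoothing the bootstrap test has asymptotic level zero (section 3).
3. Under $H_0$, perturbing the responses on a scale slightly above $b\vee\tau$ produces an asymptotically independent copy of $K_n$ (section 4).
4. The test has no power against a wide range of local alternatives which tests of the type of Härdle and Mammen (1993) detect. In the Gumbel case we compute the local power function (section 5).

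The results concern the homoscedastic model and centered residuals. Residuals standardised by an estimated variance function, as in Van Keilegom et al. (2008), are not treated. The proofs are in the appendix.

## 2 Assumptions and first results

We work conditionally on the design. Throughout, $c$ and $C$ denote positive constants, $|\cdot|$ is the Euclidean norm, and most indices $n$ are dropped. Put

$$p=h^{-d},\qquad \tau=(nh^d)^{-1/2},\qquad \beta=b\vee\tau .$$

**A2.1** The number $1/h$ is an integer. Each of the $p$ grid cubes of side $h$, called cells, contains at most $Cnh^d$ design points. The space $\mathcal M$ contains the constants, and the orthogonal projection $\Pi$ onto $\mathcal M$ satisfies $\Pi_{ii}\le C/n$.

**A2.2** The errors have mean zero, variance $\sigma^2$ and a positive, infinitely differentiable density $f$. The density and each of its derivatives decrease faster than any power.

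**A2.3** The regression estimator is $\hat m(x)=\sum_js_j(x)Y_j$. The weight $s_j$ vanishes outside the cell of $X_j$ and the adjacent cells. On each cell it is infinitely differentiable, with derivatives of order $r\ge0$ bounded by $C_r\tau^2h^{-r}$. The matrix $S=(s_{ij})=(s_j(X_i))$ satisfies $S\Pi=\Pi$ and $\sum_js_{ij}^2\le s_{ii}$.

**A2.4** $L$ has a symmetric density $\ell\in C^3(\mathbb R)$ supported in $[-1,1]$.

**A2.5** For some $c_0>0$ we have $n^{c_0}\le p=O(\sqrt n)$. Further, $0\le b=O(n^{-1/4})$.

Assumption A2.2 includes normal, logistic and centered skew-normal errors. Suppose that $\mathcal M$ consists of the polynomials of a given degree and that the design is sampled from a density bounded away from zero and infinity. Then A2.1 and A2.3 hold, with probability tending to one, for cellwise polynomial least squares of at least that degree. They also hold for local polynomial estimators of at least that degree, if the kernel is smooth, nonnegative, supported in $[-1,1]^d$ and maximal at zero.

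The residuals are $\hat\varepsilon^0=(I-\Pi)Y$ and $\tilde\varepsilon=(I-\Pi_1)(I-S)Y$, where $\Pi_1$ projects onto the constants.

The rows of $S$ sum to one, so $v_i=\sigma^2\sum_js_{ij}^2\asymp\tau^2$. Let $V$ have the law $n^{-1}\sum_iN(0,v_i)$. Its characteristic function is $\chi=n^{-1}\sum_i\chi_i$, where $\chi_i(t)=e^{-v_it^2/2}$. Let $Z,Z',Z_1,Z_2,\dots$ be independent of each other and of everything else, with density $\ell$ and characteristic function $\hat\ell$. The noise in (1.2) is described by

$$g(t)=\frac{(1-\chi(t))\hat\ell(bt)^2}{\pi t^2},\qquad \Gamma(s)=\int e^{its}g(t)\,dt=E\big(|V|-|s+b(Z-Z')|\big)_+ ,$$

and its systematic part by

$$q(y)=\frac1p\Big(\operatorname{tr}(S)\,yf(y)+\frac{\sigma^2}2\operatorname{tr}(SS^T)f'(y)\Big).$$

Finally put

$$\omega^2=\Gamma(0)\asymp\frac{\tau^2}\beta,\qquad T_n=\frac{\sqrt n\,K_n}\omega,\qquad A=\frac p{\sqrt n\,\omega}\asymp\sqrt{p\beta}.$$

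**Theorem 2.1** *Assume A2.1–5 and $H_0$. There are constants $u_n$ with $u_n-A\|q\|_\infty\asymp\sqrt{\log n}$ such that $\sqrt{\log n}\,(T_n-u_n)$ is tight and all its subsequential limit laws are continuous.*

**Theorem 2.2** *Assume A2.1–5 and $H_0$, and let $x\in\mathbb R$.*

**(i)** *If $p\beta=o(\log n)$, one can choose $u_n\sim(2\|f\|_\infty\log\beta^{-1})^{1/2}$ such that*

$$P\Big(\big(2\log\beta^{-1}/\|f\|_\infty\big)^{1/2}(T_n-u_n)\le x\Big)\to\exp(-e^{-x}).$$

**(ii)** *Let $b=0$ and $nh^{3d}/\log^2n\to\infty$. Let $f$ attain its maximum only at $y^\circ$, with $f''(y^\circ)<0$. Then*

$$P\bigg(\frac{nK_n^2}{2f(y^\circ)E|V|}-\log\frac{\sqrt{8f(y^\circ)/|f''(y^\circ)|}}{E|V|}\le x\bigg)\to\exp(-e^{-x}).$$

Limits of this form are known for kernel density estimators, see Bickel and Rosenblatt (1973) and Giné, Koltchinskii and Sakhanenko (2004). Here the role of the bandwidth is played by the random error of $\hat m$, which depends on the observations being counted.

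**Remark 2.3** For cellwise least squares the residuals are centered automatically. For other smoothers, omitting the centering adds $-f(y)\bar e$ to the expansion of $\overline F_n-\overline F^0_n$ in Proposition A.2, where $\bar e$ is the mean residual. Under $H_0$ the statistic then equals $\|f\|_\infty|\bar e|+O_p(\tau^2+\omega\sqrt{\log n/n})$. If the first term dominates, the test only examines the mean residual. Our theorems do not apply to that version. ■

## 3 Residual bootstrap

Draw $\tilde\varepsilon^*_1,\dots,\tilde\varepsilon^*_n$ with replacement from $\tilde\varepsilon_1,\dots,\tilde\varepsilon_n$, and set

$$Y_i^*=(\Pi Y)_i+\tilde\varepsilon_i^*+aZ_i .$$

**A3.1** $0\le a=O(n^{-1/4})$.

The choice $a=0$ gives the classical residual bootstrap and $a>0$ the smooth one. Let $T_n^*$ be computed from $Y^*$, and let $P^*$ denote probability given $Y$. For $\alpha\in(0,1)$ the test rejects if $T_n>c^*_\alpha$, the conditional $(1-\alpha)$-quantile of $T_n^*$. The unknown factor $\omega$ cancels in this comparison. The relative variance of the additional noise is

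$$\rho_n=\frac1{\omega^2}\int g^*(t)\,dt\asymp\frac{\tau^2\beta}{(a\vee\beta)^3},\qquad g^*(t)=\tfrac12(1-\chi(t))\,\hat\ell(at)^2g(t).\tag{3.1}$$

**Theorem 3.1** *Assume A2.1–5, A3.1 and $H_0$. The following statements are equivalent.*

**(a)** $\sup_u|P^*(T_n^*\le u)-P(T_n\le u)|\to0$ *in probability.*

**(b)** $P(T_n>c^*_\alpha)\to\alpha$.

**(c)** $\rho_n\log n\to0$.

*If $\rho_n\log n\to\infty$, and in particular if $a=b=0$, then $P(T_n>c_\alpha^*)\to0$.*

**Remark 3.2** For the two usual ways of smoothing, condition (c) reads

$$\frac{nh^db^2}{\log n}\to\infty\quad\text{if }a=0,\qquad\qquad \frac{nh^da^2}{(\log n)^{2/3}}\to\infty\quad\text{if }b=0 .$$

For $d=1$, Neumeyer (2006) assumes $\log h^{-1}/(nhb^{2+\tilde\alpha})\to0$ with a certain $\tilde\alpha>0$. For her root-$n$ theorem the smoothing later turned out to be dispensable. In the present problem her condition with $\tilde\alpha=0$ is necessary and sufficient, including the logarithm. ■

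## 4 Sensitivity to noise

Let $T_n^\nu$ be the statistic computed from the perturbed responses $Y_i+\nu Z_i$. Nothing is resampled.

**Theorem 4.1** *Assume A2.1–5 and $H_0$. Let $n^{c_1}\beta\le\nu\le n^{-1/8}$ for some $c_1>0$. Then*

$$\sup_u\big|P(T_n^\nu\le u\mid Y)-P(T_n\le u)\big|\to0\quad\text{in probability}.$$

*In particular, if $c_\alpha$ is the exact $(1-\alpha)$-quantile of $T_n$, then $P(T_n>c_\alpha,\ T_n^\nu>c_\alpha)\to\alpha^2$.*

For example, take $d=1$, $b=0$ and $h\asymp n^{-0.3}$, and perturb each response by at most $n^{-1/3}$. A sample that was rejected is rejected again with probability tending to $\alpha$. The same holds for a sample that was accepted. This is a property of the statistic, so a better approximation of its quantiles does not remove it.

## 5 Applications to model testing

Let $\Delta=(I-\Pi)m$ be the deviation from the hypothesis, which may depend on $n$. Let $\tilde\Delta=(I-\Pi_1)S\Delta$ be the part retained by the smoother. Define

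$$\rho_\Delta=\frac1{\omega^2}\int g_\Delta(t)\,dt,\qquad g_\Delta(t)=\frac{\hat\ell(bt)^2}{\pi t^2}\,\frac1n\sum_{i=1}^n\chi_i(t)\big(1-\cos(t\tilde\Delta_i)\big).$$

**Theorem 5.1** *Assume A2.1–5, A3.1 and $\|\Delta\|_\infty=O(\tau)$. Then $\rho_\Delta\asymp|\tilde\Delta|^2/p$, and the following hold.*

**(i)** *Suppose that*

$$\frac{|\Delta|^2}p\Big(\log n+\sqrt{p\beta\log n}\Big)\to0 .$$

*Then the distribution function of $T_n$ differs uniformly by $o(1)$ from that under $H_0$, and $\limsup P(T_n>c^*_\alpha)\le\alpha$.*

**(ii)** *If $p\beta=o(\log n)$ and $|\Delta|^2=O(p/\log n)$, then*

$$P(T_n>c^*_\alpha)=1-(1-\alpha)^{\exp\{(\rho_\Delta-\rho_n)\log\beta^{-1}\}}+o(1).$$

For $\Delta=0$, part (ii) gives the level when the smoothing is insufficient.

Now consider alternatives as in the theorem with $|\tilde\Delta|\asymp|\Delta|$, and measure their size by $n^{-1/2}|\Delta|$. If $p\beta=o(\log n)$, a correctly calibrated test begins to have power at the size

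$$(nh^d\log n)^{-1/2}.$$

Compare this with the $L^2$ statistic $|S(I-\Pi)Y|^2$. Its mean increases by $|S\Delta|^2$ under the alternative, and its variance is $O(p+|S\Delta|^2)$. By Chebyshev's inequality it detects sizes of larger order than $n^{-1/2}h^{-d/4}$. For $d=1$, $b=0$ and $h\asymp n^{-0.3}$ the two rates are $n^{-0.35}(\log n)^{-1/2}$ and $n^{-0.425}$. By part (i), the Kolmogorov–Smirnov test loses a power of $n$ for every choice of bandwidths allowed by A2.5.

## A Proofs

### A.1 Preliminaries

Following Erdős, Knowles and Yau (2013), we write $X\prec x$ or $X=O_\prec(x)$ if $P(|X|>n^\theta x)=O(n^{-D})$ for all $\theta,D>0$, uniformly in all parameters. For deterministic $X$ this means $|X|\le n^{o(1)}x$. The relation is preserved under maxima over polynomially many terms. For polynomially bounded variables it gives the same bound for all $L^r$ norms.

We use four known facts. In the first three, $M$ is the supremum of a continuous centered Gaussian process on a compact set.

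- **Slepian's inequality.** Raising the covariances while keeping the variances fixed makes $M$ stochastically smaller.
- **Borell's inequality.** If $v$ is the maximal variance and $\mu$ the median of $M$, then $P(M\le\mu+x)\ge\Phi(x/\sqrt v)$ for $x\ge0$.
- **Ehrhard's inequality.** The function $z\mapsto\Phi^{-1}(P(M\le z))$ is concave.
- **Pickands' theorem.** For a stationary centered Gaussian process with covariance $e^{-\lambda|s|}$ and fixed $s_0$, the probability of exceeding $z$ on $[0,s_0]$ is asymptotic to $\lambda s_0z\Phi'(z)$ as $z\to\infty$.

See Lifshits (1995) for the first three and for Dudley's entropy bound. See Leadbetter, Lindgren and Rootzén (1983, Theorem 12.2.9) for the fourth.

To treat the sample and the bootstrap together, let the errors have a distribution function $G=G_n$ with variance $\sigma_G^2$, and put $Q=G-F$. We call $G$ *regular* if it has mean zero, each of its absolute moments is $\prec1$, and

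$$\sigma_G^2-\sigma^2\prec n^{-1/2},\qquad Q(y+x)-Q(y)\prec\big((|x|+\tau^2)/n\big)^{1/2}.\tag{A.1}$$

A subscript $b$ on $F,f,G,Q$ denotes convolution with the law of $bZ$. Put $w(x)=x/\sqrt{x+b}$. This function is increasing and concave, and $w(\tau)\asymp\omega$. From (A.1) we get, for intervals $I$,

$$G(I)\prec|I|+\tau^2,\qquad Q_b(y+x)-Q_b(y)\prec n^{-1/2}\big(w(|x|)+\tau\big).\tag{A.2}$$

The second bound is immediate if $b\le|x|\vee\tau^2$. Otherwise it follows from $Q_b'\prec(nb)^{-1/2}$.

A term is called *negligible* if it is $\prec n^{-c}\sqrt n\,\omega$ for some $c>0$. Since $n\omega^2\asymp p/\beta$, both $\sqrt p$ and $\sqrt n\,w(n^{-1/2})$ are negligible. By A2.5,

$$p\beta+n\tau^3=O(\sqrt p),\qquad A=O(n^{1/8}),\qquad A\beta=O(n^{-1/8}).\tag{A.3}$$

The absolute row and column sums of $S$ are bounded. Put $\delta=S\varepsilon$ and $\delta_i^-=\delta_i-s_{ii}\varepsilon_i$. Then $\delta_i^-$ is independent of $\varepsilon_i$. Rosenthal's inequality gives $\delta_i\prec\tau$ and $\bar\varepsilon,\bar\delta,(\Pi\varepsilon)_i\prec n^{-1/2}$.

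A sum of independent centered variables $U_j$ with total variance $v$ has $L^1$ Wasserstein distance at most $\sum_jE|U_j|^3/v$ from $N(0,v)$ (Goldstein, 2010). With (A.1), this gives a coupling with $N_i\sim N(0,v_i)$ such that

$$E|\delta_i^--N_i|\prec\tau^2 .\tag{A.4}$$

We often use the following *summation rule*. Suppose each cell carries a centered variable which depends only on the errors in that cell and the adjacent cells, and whose $L^r$ norms are all $\prec x$. Then the sum over the cells is $\prec\sqrt p\,x$. To see this, split the cells into $3^d$ classes of independent variables and apply Rosenthal's inequality.

Finally, $1-\chi(t)\asymp\min(1,\tau^2t^2)$, $\hat\ell(t)=O(|t|^{-3})$, and $\hat\ell(t)\ge\cos1$ for $|t|\le1$. Hence

$$g(t)\le\frac{C\tau^2}{1+\beta^2t^2},\qquad g(t)\ge c\tau^2\ \text{ for }|t|\le1/\beta .\tag{A.5}$$

These facts give the orders of $\omega^2$ and $\rho_n$ stated above. If $\|\Delta\|_\infty=O(\tau)$, then $g_\Delta\le C|\tilde\Delta|^2g/p$ everywhere, and $g_\Delta(t)\ge c|\tilde\Delta|^2/n$ for $|t|\le c/\beta$. This proves $\rho_\Delta\asymp|\tilde\Delta|^2/p$.

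### A.2 Expansion of the process

In this section $G$ is regular and $\|\Delta\|_\infty=O(\tau)$. For $u\in\mathbb R^n$ define

$$R(u)=\sum_i\big[L_b(u_i+\delta_i^--\varepsilon_i)-G_b(u_i+\delta_i^-)\big],\qquad R^0(u)=\sum_i\big[L_b(u_i-\varepsilon_i)-G_b(u_i)\big].$$

For deterministic $u$ every summand is centered. A scalar added to a vector is added to each coordinate.

**Lemma A.1** *For deterministic $u,u'$ and $x=\|u-u'\|_\infty$,*

$$R(u)-R(u'),\ \ R^0(u)-R^0(u')\prec\sqrt n\,w(x)+\sqrt p,\qquad R(u)-R^0(u')\prec\sqrt n\,w(x+\tau).$$

*The contribution of a single cell satisfies these bounds divided by $\sqrt p$. The displayed bounds hold simultaneously over any set of vectors that has a $1/n$-net of polynomial size in the maximum norm.*

**Proof.** Fix a cell and $\theta>0$. Divide the cell into $O(n^{\theta d})$ cubes of side at most $hn^{-\theta}$. On each cube replace the weights $s_j$ by Taylor polynomials of a sufficiently high fixed order. Outside an event of probability $O(n^{-D})$, the vector $(\delta_i)$ of the cell is then within $\tau^2$ of a fixed linear space of dimension $O(n^{\theta d})$. Since $\delta_i-\delta_i^-\prec\tau^2$, the vector $(\delta_i^-)$ is within $n^\theta\tau^2$ of a point of a deterministic set. This set has log-cardinality $O(n^{\theta d}\log n)$, and its points have coordinates bounded by $n^\theta\tau$.

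By monotonicity, the contribution of the cell is bounded above and below by replacing $\delta^-$ with this point, shifted by $\pm n^\theta\tau^2$ in each term. By (A.2), the centering terms change by $O_\prec(n^\theta)$ in total.

For a fixed point of the set the summands are bounded, centered and independent. Two translates of $L_b$ at distance $x$ differ by at most $Cx/(x+b)$, on an interval of length $x+2b$. By (A.2), their difference has second moment $\prec w(x)^2+\tau^2$. The cell contains $O(\tau^{-2})$ points and $\theta$ is arbitrary. So Bernstein's inequality and a union bound give the cellwise bound $\tau^{-1}w(x)+1$. For $R-R^0$ the distance $x$ is replaced by $x+O(n^\theta\tau)$. The summation rule now gives the displayed bounds.

For the last assertion apply a union bound over the net and use monotonicity again. By (A.2), a shift of $O(1/n)$ changes the sum of the centering terms by $O_\prec(\sqrt p)$. □

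Choose $t_n=n^{o(1)}$, $t_n\ge\log n$, such that $F$ and $G$ give mass $O(n^{-D})$, for every $D$, to $\{|y|>t_n/2\}$. It suffices to consider $|y|\le t_n$. Define

$$W(y)=R(y+\tilde\Delta-\Delta)-R^0(y-\Delta),$$

$$B(y)=E_{V,Z}\big[R(y+aZ+V+\tilde\Delta-\Delta)-R(y+aZ+\tilde\Delta-\Delta)\big],$$

and $\Omega=|\Delta|^2-|\Delta-\tilde\Delta|^2=O(|\Delta|^2)$.

**Proposition A.2** **(i)** *Let $G=F$ or $\Delta=0$. Uniformly in $y$, and up to a negligible term,*

$$n(\overline F_n-\overline F^0_n)(y)=pq(y)-\tfrac12\Omega f'(y)+W(y)+nE_V[Q_b(y+V)-Q_b(y)].$$

**(ii)** *Let the original errors have law $F$. On events of probability tending to one, the law $G^*$ of the bootstrap errors is regular. With $Q^*=G^*-F$, the function $nE_V[Q^*_b(y+V)-Q^*_b(y)]$ differs uniformly by a negligible term from $B(y)$, formed from the original errors.*

**Proof.** (i) Write $\tilde\varepsilon=\varepsilon-\xi$ and $\hat\varepsilon^0=\varepsilon-\xi^0$, where

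$$\xi=\delta+\bar\varepsilon-\bar\delta+\tilde\Delta-\Delta,\qquad \xi^0=\Pi\varepsilon-\Delta .$$

Both vectors have coordinate sum $n\bar\varepsilon$. Put $u_i(y)=(1+s_{ii})y+\bar\varepsilon-\bar\delta+\tilde\Delta_i-\Delta_i$, so that

$$u_i(y)+\delta_i^-=y+\xi_i+s_{ii}(y-\varepsilon_i).$$

Outside an event of probability $O(n^{-D})$, the value $L_b(y-\tilde\varepsilon_i)$ lies between the two values $L_b(u_i(y)+\delta_i^-\pm Cn^\theta\tau^2\beta-\varepsilon_i)$. If $|y-\varepsilon_i|\le n^\theta\beta$, this follows from monotonicity. Otherwise the three values are all zero or all one. Lemma A.1, (A.2) and (A.3) therefore give

$$n\overline F_n(y)=R(u(y))+\sum_iG_b(u_i(y)+\delta_i^-)+O_\prec(\sqrt p).\tag{A.6}$$

Also $n\overline F_n^0(y)=R^0(y+\xi^0)+\sum_iG_b(y+\xi_i^0)$. The random arguments of $R$ and $R^0$ range over affine spaces of bounded dimension, so the uniform part of Lemma A.1 applies. They differ from the arguments in $W(y)$ by $O_\prec(n^{-1/2})$. Thus $R(u(y))-R^0(y+\xi^0)-W(y)$ is negligible.

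Now write $G_b=F_b+Q_b$. Taylor's formula, (A.3) and $\sum_is_{ii}\varepsilon_i\prec1$ give

$$\sum_iF_b(u_i(y)+\delta_i^-)=nF_b(y)+f_b(y)(n\bar\varepsilon+y\operatorname{tr}S)+\tfrac12f_b'(y)|\xi|^2+O_\prec(\sqrt p).\tag{A.7}$$

The same formula holds for $\sum_iF_b(y+\xi_i^0)$, with $\xi^0$ in place of $\xi$ and without the trace. The summation rule, applied to $|\delta|^2$, yields

$$|\xi|^2-|\xi^0|^2=\sigma^2\operatorname{tr}(SS^T)-\Omega+O_\prec(\sqrt p).$$

Since $pb^2=O(1)$, the contribution of $F_b$ is $pq-\Omega f'/2+O_\prec(\sqrt p)$.

The contribution of $Q_b$ only arises when $\Delta=0$. By (A.2) it differs negligibly from $\sum_i[Q_b(y+\delta_i^-)-Q_b(y)]$. Each summand is $\prec n^{-1/2}\omega$. By the summation rule the sum is within $O_\prec(\sqrt{n/p}\,\omega)$ of its mean. This deviation is negligible, uniformly in $y$ by (A.2) and a net. By (A.2), (A.4) and the concavity of $w$, replacing $\delta_i^-$ by $N_i$ changes the mean by $O_\prec(\sqrt p)$. This proves (i).

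(ii) For $G=F$, formulas (A.6) and (A.7) give

$$n(\overline F_n-F_b)(y)=R(u(y))+r(y)+O_\prec(\sqrt p),\qquad \|r\|_\infty+\|r'\|_\infty\prec\sqrt n .\tag{A.8}$$

Use this with $b=0$ and apply Lemma A.1. It follows that the empirical distribution function of $\tilde\varepsilon$ satisfies the increment bound in (A.1). Convolution with the law of $aZ$ preserves the bound, because $F_a-F$ and its derivative are $O(a^2)=O(n^{-1/2})$. The moment conditions follow from $\tilde\varepsilon_i\prec1$ and $n^{-1}|\tilde\varepsilon|^2-\sigma^2\prec n^{-1/2}+\tau^2$. Letting the exponent $\theta$ in the definition of $\prec$ tend to zero slowly gives the required events.

Finally, $Q_b^*(y)=E_Z(\overline F_n-F_b)(y+aZ)+(F_a-F)_b(y)$. Insert (A.8) and take increments of length $V$. The smooth terms contribute $O_\prec(\sqrt n\tau)=O_\prec(\sqrt p)$. Replacing $u(y)$ by $y+\tilde\Delta-\Delta$ has a negligible effect, as in (i). What remains is $B(y)$. □

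**Lemma A.3** *For some $c>0$, uniformly in $y$ and $y'$,*

$$\frac{\operatorname{Cov}(W(y),W(y'))}{n\omega^2}=\frac{f(y)}{\omega^2}\int e^{it(y-y')}(g+g_\Delta)(t)\,dt+O(n^{-c}).$$

*For $G=F$ the same holds for $B$, with $g^*$ in place of $g+g_\Delta$.*

**Proof.** First consider two different indices $i,j$. Summands of $R^0$ then contribute nothing. A summand of $R$ is an average of variables $U_i=I\{\varepsilon_i\le u+\delta_i^-\}-G(u+\delta_i^-)$. Let $U_j'$ be a variable of the same kind, and let a superscript $(j)$ mean that $\varepsilon_j$ is deleted from $\delta_i^-$. Each of these variables is centered given all errors but its own. Hence

$$E[U_iU_j']=E\big[(U_i-U_i^{(j)})(U_j'-U_j'^{(i)})\big].$$

If $|\varepsilon_i|,|\varepsilon_j|\le n^\theta$, the first factor is bounded in absolute value by $I\{\varepsilon_i\in J\}+G(J)$. Here $J$ is an interval of length $Cn^\theta\tau^2$ determined by the other $n-2$ errors. The second factor has a corresponding bound in terms of $\varepsilon_j$. By conditional independence and (A.2), $E[U_iU_j']\prec\tau^4$. It vanishes unless $s_{ij}\ne0$, which leaves $O(n\tau^{-2})$ pairs. Their total contribution is $O_\prec(p)=O_\prec(\beta n\omega^2)$.

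For equal indices, condition on $\delta_i^-$. We need the covariance of $\kappa(y-\varepsilon_i)$ and $\kappa'(y'-\varepsilon_i)$, where $\kappa$ and $\kappa'$ are differences of two translates of $L_b$ by amounts $\prec\tau$. These functions are supported within $O_\prec(\beta)$ of zero. Their suprema and total variations are $\prec\tau/\beta$. Thus the product of the means is $\prec\tau^2$, and integration by parts with (A.1) gives

$$\int\kappa(y-e)\kappa'(y'-e)\,dG(e)=f(y)\int\kappa(y-e)\kappa'(y'-e)\,de+O_\prec\Big(\tau^2+\frac{\tau^2}{\beta^2}\sqrt{\frac\beta n}\Big).$$

The error is $O(n^{-c}\omega^2)$.

For $W$, the integral on the right equals $E_{Z,Z'}(|x|-|y-y'+b(Z-Z')|)_+$ with $x=\delta_i^-+\tilde\Delta_i$. Its derivative in $x$ is $\prec\tau/\beta$. By (A.4), we may replace $\delta_i^-$ by $N_i$ at a cost $O_\prec(\tau\omega^2)$. Parseval's identity then gives the assertion.

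For $B$, average over two independent copies of $(V,Z)$ and use $f(y+aZ)=f(y)+O(a)$. The averaged function $\kappa$ is a translate of a fixed function whose Fourier transform has modulus $(1-\chi(t))|\hat\ell(at)\hat\ell(bt)/t|$. Parseval's identity applies again. □

### A.3 Auxiliary results

The first lemma combines the smooth maximum used by Chernozhukov, Chetverikov and Kato (2013) with Gaussian interpolation under local dependence, as in Röllin (2013).

**Lemma A.4** *Let $U=\sum_kU_k$ be a sum of centered random vectors indexed by the cells, of dimension at most $n^C$. Let $U_k$ depend only on the independent variables attached to cell $k$ and its adjacent cells, and let $E\|U_k\|_\infty^3\prec p^{-3/2}$. Let $U'$ be centered Gaussian, with covariances within $O(n^{-c})$ of those of $U$. Then, for some $c'>0$ and uniformly over vectors $t$,*

$$P(U'\le t-n^{-c'})-o(1)\le P(U\le t)\le P(U'\le t+n^{-c'})+o(1).$$

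**Proof.** Put $\eta=n^{-c'}$. Compose a smooth step function of width $\eta/2$ with $x\mapsto\lambda^{-1}\log\sum_je^{\lambda(x_j-t_j)}$, where $\lambda=C'\eta^{-1}\log n$ and $C'$ is large. This gives a function $\psi$ between the indicators of $\{x\le t\}$ and $\{x\le t+\eta\}$. For $r\le3$, the sum of the absolute values of its partial derivatives of order $r$ is $\prec\eta^{-r}$.

Take $U'$ independent of $U$ and put $U(s)=\sqrt s\,U+\sqrt{1-s}\,U'$. Gaussian integration by parts gives

$$2\frac d{ds}E\psi(U(s))=s^{-1/2}\sum_kE\langle U_k,\nabla\psi(U(s))\rangle-\langle\operatorname{Cov}U',E\nabla^2\psi(U(s))\rangle .$$

Let $\hat U_k$ be the sum of the boundedly many $U_{k'}$ that share variables with $U_k$. Expand the gradient about $U(s)-\sqrt s\,\hat U_k$. The constant term has expectation zero. In the linear term, delete from the argument of the Hessian all summands that share variables with $\hat U_k$. The expectation then factorises, and we restore the deleted summands afterwards.

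The first term on the right thereby becomes $\langle\operatorname{Cov}U,E\nabla^2\psi(U(s))\rangle+O_\prec(\eta^{-3}p^{-1/2})$. Hence $E\psi(U)-E\psi(U')\prec\eta^{-3}p^{-1/2}+\eta^{-2}n^{-c}$, which tends to zero for small $c'$. Replacing $t$ by $t-\eta$ gives the other inequality. □

Let $\Xi$ and $\Xi'$ be independent stationary centered Gaussian processes. The spectral density of $\Xi$ is $g/\omega^2$. That of $\Xi'$ is $0$, $g^*/\omega^2$ or $g_\Delta/\omega^2$, and $\rho=O(1)$ denotes its variance. Put $l=\beta\log^4n$ and

$$\Psi(z)=P\Big(\sup_{[0,l]}\Xi>z\Big),\qquad\Psi_\rho(z)=P\Big(\sup_{[0,l]}(\Xi+\Xi')>z\Big).$$

**Lemma A.5** *The following hold uniformly for $z\ge c\sqrt{\log n}$.*

**(i)** *$-\log\Psi_\rho(z)\sim z^2/(2+2\rho)$, and $-(\log\Psi_\rho)'(z)\sim z/(1+\rho)$ almost everywhere.*

**(ii)** *Consider two jointly Gaussian copies of $\Xi+\Xi'$, on intervals of length at most $l$, whose cross-correlations are at most a constant $\kappa<1$. The probability that both exceed $z$ is at most $n^{-c'}P(\Xi(0)+\Xi'(0)>z)$, for some $c'>0$.*

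**(iii)** *Let also $z\le C\sqrt{\log n}$. If $\rho\log n=O(1)$, then $\Psi_\rho(z)\sim e^{\rho z^2/2}\Psi(z)$. If $\rho\log n\to\infty$, then $\Psi_\rho(z)/\Psi(z)\to\infty$.*

**Proof.** (i) All spectral densities involved are $O(g/\omega^2)$. By (A.5), increments over a distance $s$ have variance at most $C\min(1,|s|/\beta)$. By Dudley's bound, the mean and the median $\mu$ of the supremum are $O(\sqrt{\log\log n})=o(z)$.

Put $v=1+\rho$ and $\zeta=\Phi^{-1}(1-\Psi_\rho)$. This function is concave, and $(z-\mu)/\sqrt v\le\zeta(z)\le z/\sqrt v$ for all $z\ge\mu$. Consequently

$$v^{-1/2}\le\zeta'(z)\le\frac{\zeta(z)}{z-\mu}\le(1+o(1))\,v^{-1/2}.$$

The assertion follows from the asymptotics of Mills' ratio.

(ii) Apply Borell's inequality at the level $2z$ to the sum of the two processes, indexed by pairs of points. The resulting bound is $\exp\{-(1+o(1))z^2/(v(1+\kappa))\}$.

(iii) Let $N$ be an independent standard normal variable. Slepian's inequality gives

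$$\Psi_\rho(z)\ge E\Psi(z-\sqrt\rho N).$$

If $\rho\log n\to\infty$, restrict the expectation to $N\ge1$ and use (i).

Now let $\rho\log n=O(1)$. The event $|N|>(\log n)^{3/4}$ has probability $o(\Psi(z))$. On its complement, (i) gives $\Psi(z-\sqrt\rho N)=\Psi(z)\exp\{(1+o(1))z\sqrt\rho N\}$. The lower bound is therefore asymptotic to $e^{\rho z^2/2}\Psi(z)$.

For the upper bound we first show that, for some constant $D$,

$$\operatorname{Var}(\Xi'(s)-\Xi'(0))\le D\rho\operatorname{Var}(\Xi(s)-\Xi(0))\quad\text{for all }s.$$

For $g_\Delta$ this follows from $g_\Delta\le C\rho_\Delta g$. For $g^*$, note that $\rho_n\to0$ forces $a\vee b\ge\tau$. Then $\int t^2g^*\le C\tau^4(a\vee b)^{-5}\le C\rho_n\omega^2\beta^{-2}$, so the left side is at most $C\rho_n\min(1,s^2/\beta^2)$. By (A.5), the variance on the right is at least $c\min(1,s^2/\beta^2)$.

The processes $\Xi+\Xi'+\sqrt{D\rho}\,N$ and $\sqrt{1+D\rho}\,\Xi+\sqrt\rho\,N$ have equal variances, and the first has smaller increments. Apply Slepian's inequality and evaluate both tails as above. This yields

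$$e^{D\rho z^2/2}\,\Psi_\rho(z)\le(1+o(1))\,e^{(D+1)\rho z^2/2}\,\Psi(z).\qquad\square$$

Put $l'=\beta\log^2n$ and $y_j=j(l+l')$ for $j\in\mathbb Z$. We call the intervals $[y_j,y_j+l]$ blocks and the intervals between them gaps. For $u>0$ define

$$z_j^\pm(u)=\frac{u\mp Aq(y_j)}{\sqrt{f(y_j)}},\qquad \Lambda(u)=\sum_{j,\pm}\Psi(z_j^\pm(u)),\qquad \Lambda_\rho(u)=\sum_{j,\pm}\Psi_\rho(z_j^\pm(u)).$$

The function $\Lambda$ is continuous and decreases to zero. A sequence $u$ is called *critical* if $\Lambda(u)\asymp1$.

**Lemma A.6** *Critical sequences satisfy $u-A\|q\|_\infty\asymp\sqrt{\log n}$. For any $u$ of this order, all but $o(1)$ of $\Lambda(u)$ and $\Lambda_\rho(u)$ comes from terms with $z_j^\pm\asymp\sqrt{\log n}$ and $f(y_j)\asymp1$. For critical $u$, changing $u$ or $Aq$ uniformly by $o(1/\sqrt{\log n})$ changes $\Lambda(u)$ by $o(1)$. The same holds for $\Lambda_\rho(u)$ if $\rho\log n=O(1)$.*

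**Proof.** By A2.3, $\int yq(y)\,dy=\sigma^2(\operatorname{tr}S-\frac12\operatorname{tr}SS^T)/p\ge c$. The functions $q$ decrease rapidly, uniformly in $n$. So $|q|$ attains its maximum in a fixed compact set.

Within distance $\min(1,1/A)$ of a maximiser we have $A|q|\ge A\|q\|_\infty-C$. By (A.3), this neighbourhood contains at least $n^{1/9}$ of the points $y_j$. Lemma A.5(i) shows that $\Lambda(A\|q\|_\infty+c\sqrt{\log n})\to\infty$ for small $c$.

For larger $u$, every $z_j^\pm$ is at least $c(\log n/f(y_j))^{1/2}$. The terms with $z_j^\pm\ge C\sqrt{\log n}$ then sum to at most $n^{-1}\sum_je^{-c/f(y_j)}=o(1)$, provided $C$ is large. This gives the upper bound for critical $u$, and also the second assertion. The last two assertions follow from Lemma A.5(i) and (iii). □

### A.4 Proof of Theorems 2.1 and 2.2

We show that, for critical $u$,

$$P(T_n\le u)=e^{-\Lambda(u)}+o(1).\tag{A.9}$$

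By Proposition A.2 and Lemma A.1, $T_n$ is within $O_\prec(n^{-c})$ of the maximum of $|Aq(y)+W(y)/(\sqrt n\,\omega)|$ over a grid of mesh $1/n$ in $[-t_n,t_n]$. On a block or a gap, $Aq$ and $f$ are constant up to $O(n^{-c})$, by (A.3). For $|s|\ge l'$, the correlation $\Gamma(s)/\omega^2$ is smaller than any power of $n$.

Apply Lemma A.4 to the coordinates $\pm W(y)/(\sqrt n\,\omega)$ with $y$ in the blocks. Its hypotheses follow from Lemmas A.1 and A.3. On block $j$ we may take the Gaussian vector to be $\sqrt{f(y_j)}\,\Xi_j(y-y_j)$, with independent copies $\Xi_j$ of $\Xi$. Passing from the grid to the whole block changes the Gaussian maximum by $O_\prec((n\beta)^{-1/2})$. By Lemma A.6, all these errors and the blocks outside $[-t_n,t_n]$ have no asymptotic effect.

Since $\Gamma\ge0$, Lemma A.5(ii) applies to $\Xi_j$ and $-\Xi_j$, at the smaller of the levels $z_j^\pm$. So block $j$ exceeds $u$ with probability $(1+o(1))(\Psi(z_j^+)+\Psi(z_j^-))$. These probabilities tend to zero uniformly in $j$. By independence, the probability that no block exceeds $u$ is $e^{-\Lambda(u)}+o(1)$.

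A block contains at least $\frac13\log^2n$ intervals of length $l'$ at mutual distance at least $l'$. By Bonferroni's inequality and Lemma A.5(ii), the tail of the supremum over one such interval is $O(\Psi(z)/\log^2n)$. Applying Lemma A.4 to the gaps shows that they contain an exceedance with probability $o(1)$. This proves (A.9).

Define $u_n$ by $\Lambda(u_n)=1$. By Lemmas A.5(i) and A.6, $\Lambda(u_n+x/\sqrt{\log n})$ lies, up to $o(1)$, between $e^{-cx}$ and $e^{-Cx}$. This gives tightness. Continuity of the limit laws follows from the stability assertion of Lemma A.6. Theorem 2.1 is proved.

Now let $p\beta=o(\log n)$, so that $A=o(\sqrt{\log n})$. A fixed interval contains $\beta^{-1+o(1)}$ of the points $y_j$. By Lemma A.5(i), critical sequences satisfy $u^2\sim2\|f\|_\infty\log\beta^{-1}$. For each $\theta>0$, the terms with $f(y_j)\le(1-\theta)\|f\|_\infty$ sum to $o(1)$. Hence only terms with

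$$f(y_j)\sim\|f\|_\infty,\qquad (z_j^\pm)^2\sim2\log\beta^{-1}\tag{A.10}$$

matter. Lemma A.5(i) now gives $\Lambda\big(u_n+x(\|f\|_\infty/(2\log\beta^{-1}))^{1/2}\big)\to e^{-x}$. This proves Theorem 2.2(i).

For part (ii) we have $\omega^2=E|V|\asymp\tau$. The correlation $r(s)=\Gamma(\omega^2s)/\omega^2$ decreases on $[0,\infty)$ and equals $1-s+O(s^2)$, uniformly in $n$. For each $\theta\in(0,1)$ there is thus an $s_0>0$ such that

$$e^{-(1+\theta)s}\le r(s)\le e^{-(1-\theta)s}\quad\text{for }0\le s\le s_0 .$$

By Slepian's inequality and Pickands' theorem, an interval of length $\omega^2s_0$ has exceedance probability between $(1\pm2\theta)s_0z\Phi'(z)$ for large $z$. Covering a block by such intervals gives an upper bound for $\Psi$. For a lower bound, separate the intervals by $\theta\omega^2s_0$ and use Bonferroni's inequality with Lemma A.5(ii). Letting $\theta\to0$ gives $\Psi(z)\sim l\omega^{-2}z\Phi'(z)$ for $z\asymp\sqrt{\log n}$.

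The bandwidth condition means $A\sqrt{\log n}\to0$, so the term $Aq$ can be dropped. For $u\asymp\sqrt{\log n}$ and $z(y)=u/\sqrt{f(y)}$, Laplace's method gives, up to an additive $o(1)$,

$$\Lambda(u)\sim\frac2{E|V|}\int z(y)\Phi'(z(y))\,dy\sim\frac1{E|V|}\Big(\frac{8f(y^\circ)}{|f''(y^\circ)|}\Big)^{1/2}e^{-u^2/(2f(y^\circ))}.$$

Since $T_n^2=nK_n^2/E|V|$, the assertion follows from (A.9). □

### A.5 Proof of Theorem 3.1

For later use we allow $\|\Delta\|_\infty=O(\tau)$ in the original sample. Let $\Xi'$ have spectral density $g^*/\omega^2$. We show that, for critical $u$,

$$P^*(T_n^*\le u)=\begin{cases}e^{-\Lambda_{\rho_n}(u)}+o_p(1)&\text{if }\rho_n\log n=O(1),\\ o_p(1)&\text{if }\rho_n\log n\to\infty.\end{cases}\tag{A.11}$$

The bootstrap model satisfies $H_0$, and its error law is regular with probability tending to one. By Proposition A.2, $T_n^*$ is within $O_p(n^{-c})$ of the maximum over the grid of

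$$\big|Aq(y)+(W^*(y)+B(y))/(\sqrt n\,\omega)\big| .$$

Here $W^*$ is formed from the bootstrap errors, whereas $B$ is fixed given $Y$.

First let $a>\beta\log n$, so that $\rho_n=O(\log^{-3}n)$. By Lemmas A.3 and A.4 and a Gaussian union bound, the maximum of $|B|/(\sqrt n\,\omega)$ is $O_p(1/\log n)$. By Lemma A.6 it can be ignored. The proof of (A.9) then applies conditionally. It gives (A.11), because $\Lambda_{\rho_n}(u)=\Lambda(u)+o(1)$.

Now let $a\le\beta\log n$. The covariance of $\Xi'$ at distances of at least $l'$ is then smaller than any power of $n$. Conditionally on $Y$, use Lemma A.4 to replace $W^*/(\sqrt n\,\omega)$ on the blocks by the processes $\sqrt{f(y_j)}\,\Xi_j$. This is permitted because the thresholds in that lemma are arbitrary. Let $\pi(B)$ be the resulting conditional probability that no block exceeds $u$.

The moments $E\pi(B)$ and $E\pi(B)^2$ are probabilities of events involving $B$ and one or two independent families $(\Xi_j)$. Given these families, the events are rectangles in the coordinates of $B$. A second application of Lemmas A.3 and A.4 therefore replaces $B/(\sqrt n\,\omega)$ by independent processes $\sqrt{f(y_j)}\,\Xi_j'$. In both applications $u$ moves by $O(n^{-c})$, which has no effect.

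Suppose that $\rho_n\log n\to\infty$. In each block keep only the sign with the larger exceedance probability. This gives $E\pi(B)\le e^{-\Lambda_{\rho_n}(u)/2}+o(1)$, which tends to zero by Lemma A.5(iii).

Suppose that $\rho_n\log n=O(1)$. In the second moment each block carries four processes $\pm(\Xi_j^{(1)}+\Xi_j')$ and $\pm(\Xi_j^{(2)}+\Xi_j')$. Their cross-correlations are at most $\rho_n$, so joint exceedances can be ignored by Lemma A.5(ii). Hence

$$E\pi(B)=e^{-\Lambda_{\rho_n}(u)}+o(1),\qquad E\pi(B)^2=e^{-2\Lambda_{\rho_n}(u)}+o(1).$$

The same two replacements and the argument of section A.4 show that the gaps contain an exceedance with unconditional probability $o(1)$. Chebyshev's inequality completes the proof of (A.11).

Under (c), Lemma A.5(iii) gives $\Lambda_{\rho_n}(u)=\Lambda(u)+o(1)$. Apply (A.9) and (A.11) at points where $e^{-\Lambda}$ takes finitely many prescribed values, and use monotonicity. This proves (a) and (b).

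If (c) fails, pass to a subsequence on which $\rho_n\log n$ has a limit in $(0,\infty]$. By (A.11) and Lemma A.5(iii), there is a $c>0$ such that, for critical $u$,

$$P^*(T_n^*\le u)\le e^{-(1+2c)\Lambda(u)}+o_p(1).$$

Choose $u$ with $(1+c)\Lambda(u)=-\log(1-\alpha)$. Then $c_\alpha^*>u$ with probability tending to one. The level is at most $1-(1-\alpha)^{1/(1+c)}+o(1)$, so both (a) and (b) fail. If $\rho_n\log n\to\infty$, the constant $c$ may be taken arbitrarily large, and the level tends to zero. □

### A.6 Proof of Theorem 4.1

Take two independent perturbations of the same sample, with statistics $T^{(1)},T^{(2)}$ and processes $W^{(1)},W^{(2)}$. Each perturbed sample has independent errors with the density $f_\nu$ of $\varepsilon_1+\nu Z$. This density satisfies the bounds in A2.2 uniformly in $n$, so section A.2 applies with $f_\nu$ in place of $f$. Returning to $f$ changes the normalised covariances by $O(\nu^2)$, and it changes $Aq$ by $O(A\nu^2)=O(n^{-1/8})$. Thus each $T^{(k)}$ satisfies (A.9), with the same $\Lambda$.

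Consider $\operatorname{Cov}(W^{(1)}(y),W^{(2)}(y'))$. The pairs of perturbed errors are independent over $i$. The first part of the proof of Lemma A.3 therefore applies, and different indices contribute $O_\prec(p)$.

The pair $(\varepsilon_i+\nu Z,\varepsilon_i+\nu Z')$ has a density bounded by $\|f\|_\infty\|\ell\|_\infty/\nu$. The difference of two translates of $L_b$ at distance $|x|$ has $L^1$ norm $|x|$. So each term with equal indices is $O(\tau^2/\nu)$. Altogether,

$$\operatorname{Cov}(W^{(1)}(y),W^{(2)}(y'))/(n\omega^2)\prec\beta+\beta/\nu=O(n^{-c}).$$

In a joint application of Lemma A.4 we may therefore take the two Gaussian families to be independent. For critical $u$ this gives $P(T^{(1)}\le u,\,T^{(2)}\le u)=e^{-2\Lambda(u)}+o(1)$.

As in Hoeffding's (1952) argument for permutation tests, the left side is the second moment of $P(T_n^\nu\le u\mid Y)$. The first moment is $e^{-\Lambda(u)}+o(1)$, so the variance tends to zero. Monotonicity gives uniformity in $u$. The last assertion of the theorem follows by conditioning on $Y$. □

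### A.7 Proof of Theorem 5.1

The order of $\rho_\Delta$ was established in section A.1. In both parts of the theorem, $\rho_\Delta\log n=O(1)$ and $A|\Delta|^2/p=o(1/\sqrt{\log n})$. By Lemma A.6, the term $\Omega f'/2$ in Proposition A.2 has no asymptotic effect.

Let $\Xi'$ have spectral density $g_\Delta/\omega^2$. By Lemma A.3, the proof of (A.9) applies with $\Xi+\Xi'$ in place of $\Xi$. For critical $u$ we obtain

$$P(T_n\le u)=e^{-\Lambda_{\rho_\Delta}(u)}+o(1).$$

In part (i), $\rho_\Delta\log n\to0$, so $\Lambda_{\rho_\Delta}(u)=\Lambda(u)+o(1)$. This proves the first assertion. By (A.11) and a subsequence argument, $P^*(T_n^*\le u)\le e^{-\Lambda(u)}+o_p(1)$. This proves the second.

In part (ii), Lemma A.5(iii) and (A.10) give $\Lambda_\rho(u)=e^{\rho\log\beta^{-1}}\Lambda(u)+o(1)$ whenever $\rho\log n=O(1)$. Suppose first that $\rho_n\log n$ is bounded. Then (A.11) shows that

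$$\Lambda(c_\alpha^*)=-e^{-\rho_n\log\beta^{-1}}\log(1-\alpha)+o_p(1).$$

Enclosing $c_\alpha^*$ between two deterministic critical sequences gives the stated formula. If $\rho_n\log n\to\infty$, then $c_\alpha^*$ exceeds any given critical sequence with probability tending to one, and both sides of the formula tend to zero. The general case follows by passing to subsequences. □
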